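# Minimax Optimal Subsampling Strategies for Heavily Censored Reliability Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Field reliability databases contain many units and few failures. Ruan et al. (2024) fit a lifetime model to such data by weighted likelihood, using all $n_0$ failures and $k$ randomly drawn censored units. With $r=n_0+k$, their estimator is within order $r^{-1/2}$ of the full-data maximum likelihood estimator, provided $n_0/r\to0$. We keep the weighted likelihood and change the selection and the weights. Under regularity conditions, the error becomes $O_p\{1/(k\sqrt r)\}$, uniformly in the censoring rate and with no relation between $k$ and $n_0$. This is $r^{-3/2}$ in their regime, and it gives full-data efficiency however slowly $k$ diverges. The subsample is chosen without a model or a pilot estimate, and a matching lower bound shows that no such subsample has a better worst-case rate. A second strategy also thins the failures and keeps full efficiency for the exponential, Weibull and generalized limited failure population (GLFP) models.

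**Keywords:** Subsampling design; Heavy censoring; Left truncation; Minimax rate; Reliability analysis.

## 1. Introduction

Operators of large fleets log the age and status of every unit in service, and most units are still working when the log is analyzed. In the Backblaze hard drive records studied by Ruan et al. (2024), more than nine drives in ten are censored. Maximizing a lifetime likelihood over such data is expensive, and the cost recurs for every candidate model.

Subsampling lowers this cost. The usual approach draws units independently and optimizes their probabilities (Wang et al., 2018; Keret and Gorfine, 2023). Ruan et al. developed it for left-truncated, right-censored lifetimes. Their Censoring Subsampling keeps all $n_0$ failures with weight one and adds $k$ censored units with inverse probability weights, for a total size $r=n_0+k$. Their Theorem 2 gives a normal limit around the full-data maximum likelihood estimator (MLE) at scale $r^{-1/2}$, provided $n_0/r\to0$. Their Theorem 1 gives the same scale for General Subsampling, in which failures are sampled too.

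Other methods gain accuracy by making more use of the fitted model. Wang, Wang and Hu (2026) stratify on an estimated influence function and reduce the covariance in the $\sqrt r$ limit. Su and Wang (2024) add a Newton step with the full-data gradient and reach the rate $\max(r^{-1},n^{-1/2})$ for $n$ units. Both methods return to the full data when the model changes. To our knowledge, the best accuracy of a weighted subsample chosen once for all lifetime models has not been determined.

This article determines its rate. There are four contributions. (i) Giving each failure the mean weight of its risk set improves the error of the draws of Ruan et al. to $(kn_0)^{-1/2}$ and removes the condition $n_0/r\to0$. (ii) A design based on the entry and exit ranks achieves $1/(k\sqrt r)$. This is our main theorem. (iii) That rate is minimax among designs that do not know the model. (iv) The failures can be thinned as well. Any diverging total size is then fully efficient for the Weibull model, and a size of order $\log^2n_0$ suffices for the GLFP model.

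| Censored units | Failure weights | Distance to the MLE | Fully efficient when |
|---|---|---|---|
| Independent (Ruan et al.) | One | $r^{-1/2}$, if $k\gg n_0$ | $k\gg n_0$ |
| Independent (Theorem 1) | Calibrated | $(kn_0)^{-1/2}$ | $k\to\infty$ |
| Rank-balanced (Theorems 2, 3) | One | $k^{-3/2}$, sharp | $k\gg n_0^{1/3}$ |
| Rank-balanced (Theorems 2, 3) | Algorithm 1 | $1/(k\sqrt r)$, sharp | $k\to\infty$ |

Section 2 sets up the problem and the calibrated estimator, and Section 3 gives its properties. Section 4 presents the optimal strategy, the lower bound, the thinning of failures and variance estimation. Section 5 concludes. The appendix checks the assumptions and contains the proofs.

## 2. Subsampling Methods for Massive Data with Censoring

### 2.1 Notation and Problem Formulation

Ages are scaled so that follow-up ends by age 1. Unit $i$ has a left-truncation age $t_{il}$ and a censoring age $c_i$, with $0\le t_{il}<c_i\le1$. Given this pair, its lifetime exceeds $t_{il}$ and has hazard $\rho\,h(t;\theta_0)$ from that age on. We observe $t_{il}$, the exit age $t_i$ (the smaller of the lifetime and $c_i$), and the failure indicator $\delta_i$. The $n$ units are independent and identically distributed, and $n_0=\sum_i\delta_i$.

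The factor $\rho\in(0,1]$ sets the censoring rate. We let $\rho$, $h$ and the law of $(t_{il},c_i)$ change with $n$, and require
$$m=n\rho\to\infty .$$
Under the assumptions below, $n_0$ has exact order $m$. Letting the law change is necessary to describe heavy censoring: with a fixed positive failure probability, $n_0/r\to0$ would force $r/n\to\infty$.

Let $I_i=(t_{il},t_i]$ and
$$A(t)=\#\{i:t_{il}<t\},\qquad B(t)=\#\{i:t_i<t\},\qquad Y(t)=A(t)-B(t).$$
Thus $Y(t)$ is the number at risk. We put $Y^{-1}=0$ where $Y=0$. Let $N(t)$ count the failures up to age $t$, and let $d\hat H=Y^{-1}dN$ define the Nelson–Aalen estimator. Up to a constant, the log-likelihood is
$$\ell(\theta)=\sum_{i=1}^n l_i(\theta),\qquad l_i(\theta)=\delta_i\log h(t_i;\theta)-\rho\int_{I_i}h(t;\theta)\,dt .$$

A subsample is a vector of weights $w_i\ge0$, with $w_i=0$ for discarded units. Its pseudo log-likelihood is $\ell^*=\sum_iw_il_i$. We write $\hat\theta$ and $\tilde\theta$ for maximizers of $\ell$ and $\ell^*$ over the parameter set $\Theta$. The budget $k$ for censored units is nonrandom.

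Dots and $\partial$ denote derivatives in $\theta$, and $\mathbb E^*$ is expectation given the data. The constants $C,c>0$ do not depend on $n$, $k$ or $\rho$.

### 2.2 Calibrated Censoring Subsampling Based Estimator

Suppose the censored units have received their weights. Visit the failures in decreasing order of age and set
$$w_i=\frac1{Y(t_i)-1}\sum_{j\ne i:\ t_i\in I_j}w_j, \tag{1}$$
with $w_i=1$ if $Y(t_i)=1$. Failure ages are almost surely distinct, so every weight on the right is already known. After sorting, one backward sweep computes (1). We call these weights *calibrated*.

With $Y_w(t)=\sum_jw_j1\{t\in I_j\}$, rule (1) gives $w_i=Y_w(t_i)/Y(t_i)$ at each failure. The weighted subsample therefore has the same Nelson–Aalen increments as the full data wherever $Y_w>0$, and
$$\ell^*(\theta)-\ell(\theta)=\int(Y_w-Y)\{\log h(t;\theta)\,d\hat H(t)-\rho h(t;\theta)\,dt\}. \tag{2}$$
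The gradient of (2) at $\theta_0$ involves a product of two errors, the sampling error of $Y_w$ and the statistical error of $\hat H$. This product is the source of the gain.

## 3. Theoretical Supports

Write $h_0=h(\cdot;\theta_0)$, $g=\partial\log h(\cdot;\theta_0)$ and $y(t)=P(t\in I_1)$. The constants in the assumptions do not depend on $n$.

**Assumption 1.** The set $\Theta\subset\mathbb R^d$ is fixed, compact and convex, and $\theta_0$ is a fixed interior point. The function $h$ is positive and three times continuously differentiable in $\theta$. There are functions $G\ge1$ and $\bar h$ such that, on $\Theta$,
$$\|\partial^j\log h\|\le G\quad(1\le j\le3),\qquad \|\partial^jh\|\le\bar h\quad(0\le j\le3),$$
$$\int_0^1\{G^3h_0+\bar h^2\,t\log^2(e/t)\}\,dt\le C_0 .$$

**Assumption 2.** For some $c_0>0$ and all $\theta\in\Theta$,
$$\mathrm{KL}(\theta):=\int_0^1y\Big\{h(t;\theta)-h_0-h_0\log\frac{h(t;\theta)}{h_0}\Big\}dt\ge c_0\|\theta-\theta_0\|^2 .$$

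No smoothness in age is required, and the hazard may be unbounded. Appendix A.1 discusses the three models of Ruan et al.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $k\to\infty$. Suppose that, for some $\tau_n=O_p(1)$, the censored weights satisfy*
$$\mathbb E^*\Big\{\sum_{\delta_i=0}(w_i-1)f_i\Big\}^2\le\tau_n\frac nk\sum_{\delta_i=0}f_i^2\qquad\text{for all }f\in\mathbb R^n. \tag{3}$$
*If the failure weights are calibrated, then $\tilde\theta-\hat\theta=O_p\{(kn_0)^{-1/2}\}$.*

**Remark 1.** For $k$ independent draws with probabilities $\tilde\pi_i$ and inverse probability weights, (3) holds with $\tau_n=\max_i(n\tilde\pi_i)^{-1}$. So Theorem 1 covers every design allowed by Assumption 8 of Ruan et al., including their RDCS algorithm. It improves their rate by the factor $\sqrt{n_0}$ without changing the selected units.

## 4. Optimal Subsampling Strategies

### 4.1 Optimal Censoring Subsampling Strategy

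Fix an integer $K\le n$. Divide the ranks $1,\dots,n$ into *blocks* that are short near both ends. For $j=1,\dots,K$, let $\mathcal J_j=(n(j-1)^2/K^2,\ nj^2/K^2]$. The blocks are the nonempty sets among
$$\{u\le(n+1)/2:\ u\in\mathcal J_j\},\qquad\{u>(n+1)/2:\ n+1-u\in\mathcal J_j\}.$$

Let $\nu(t)=1/\log(e/t)$, a distribution function on $[0,1]$, and let $s_j=\nu^{-1}(j/K)$. Cut the blocks further after the ranks $A(s_j)$ and $B(s_j)$ for $1\le j<K$. The resulting pieces are the *strata*. There are at most $4K$ strata, each of size at most $3n/K$.

Let $a_i$ and $b_i$ be the ranks of $t_{il}$ among the entry ages and of $t_i$ among the exit ages, with ties broken arbitrarily. Let $\bar w_i$ be the size of the smaller of the strata containing $a_i$ and $b_i$. Weights are *rank-balanced* if
$$\sum_{i:\,a_i\in J}(w_i-1)=\sum_{i:\,b_i\in J}(w_i-1)=0\qquad\text{for every stratum }J, \tag{4}$$
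$$\mathbb E^*\Big\{\sum_i(w_i-1)f_i\Big\}^2\le2\sum_i\bar w_if_i^2\qquad\text{for all }f\in\mathbb R^n. \tag{5}$$

**Proposition 1.** *Every dataset admits rank-balanced weights that equal one on the failures and are positive on at most $24K$ censored units.*

**Remark 2.** If $a_i=b_i$ for all $i$, the construction is elementary. In each stratum containing censored units, draw one of them uniformly and give it their number as its weight. Independent draws give (4) and (5). This covers untruncated data.

Truncated data can be brought to this form by pairing the $u$th smallest entry age with the $u$th smallest exit age. This leaves $A$, $B$ and $N$ unchanged, and hence the likelihood of every model. The whole design then costs $O(n\log n)$ operations. The general construction is slower, because it solves semidefinite programs, but it keeps the records intact. Theorem 2 holds for both versions.

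> **Algorithm 1. Three-step algorithm for censoring subsampling**
>
> **Selection.** Take $K=\lfloor k/24\rfloor$ and draw weights as in Proposition 1 or Remark 2.
>
> **Calibration.** If $k\le n_0$, replace the failure weights by (1). Otherwise leave them equal to one.
>
> **Estimation.** Maximize $\ell^*$ for any lifetime model of interest.

The sharp rate uses one more condition. It prevents the risk set from becoming thin at an age when many units have left and many have yet to enter.

**Assumption 3.** There is a constant $\kappa$ such that $\min\{P(t_1<t),P(t_{1l}\ge t)\}\le\kappa\,y(t)$ for $0<t\le1$.

It holds for all untruncated data and for the simulation design of Ruan et al.

**Theorem 2.** *Let Assumptions 1–3 hold, let $k\to\infty$ with $k\le n$, and put $r=n_0+k$. The estimator from Algorithm 1 satisfies*
$$\tilde\theta-\hat\theta=O_p\Big(\frac1{k\sqrt r}\Big).$$
*If the calibration step is omitted, then $\tilde\theta-\hat\theta=O_p(k^{-3/2})$ under Assumptions 1 and 2 alone.*

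Since the model may change with $n$, these bounds are uniform over all models and censoring rates that satisfy the assumptions with given constants.

For the lower bound, take untruncated data with $c_i$ uniform on $(0,1)$. Let $\mathcal V$ consist of the finite unions of intervals $V\subset(0,1]$ with $\int_V(1-t)\,dt\ge1/8$. For $V\in\mathcal V$, consider the piecewise exponential model
$$h(t;\theta)=\theta\,1\{t\in V\}+1\{t\notin V\},\qquad\Theta=[1/2,2],\quad\theta_0=1, \tag{6}$$
with estimators $\hat\theta_V$ and $\tilde\theta_V$. These models satisfy Assumptions 1–3 with common constants.

A *model-free design* is any rule, possibly randomized, that assigns nonnegative weights, not all zero, with at most $k$ censored units weighted positively. It may use all the data and their true law, but not $V$.

**Theorem 3.** *Let $\rho\le1/256$ and $1\le k=o(n)$. There is an absolute constant $c>0$ such that every sequence of model-free designs satisfies*
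$$\liminf_{n\to\infty}\ \sup_{V\in\mathcal V}P\Big(|\tilde\theta_V-\hat\theta_V|\ge\frac c{k\sqrt{m+k}}\Big)\ge c .$$
*If $k\to\infty$ and all failures have weight one, the same holds with threshold $ck^{-3/2}$.*

As $m+k$ has exact order $r$, both rates in Theorem 2 are minimax. In particular, an error that is uniformly $o_p(n_0^{-1/2})$ is attainable exactly when $k\to\infty$. With unit failure weights, it is attainable exactly when $k/m^{1/3}\to\infty$.

### 4.2 General Subsampling Strategy

To thin the failures we use a nonrandom vector of features $z(t)\in\mathbb R^p$. Suppose there are a function $\zeta$ and matrices $L_\theta$ such that
$$\|\partial\log h(t;\theta)-L_\theta z(t)\|\le\zeta(t)\quad\text{for all }t,\theta,$$
and put $\epsilon^2=\int_0^1\zeta^2h_0\,dt$. For a function $f$, define the nonparametric residual
$$\xi_i(f)=\delta_if(t_i)-\int_{I_i}f\,d\hat H .$$
The strategy draws rank-balanced weights for all units, subject to the further constraints
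$$\sum_i(w_i-1)\delta_i=0,\qquad\sum_i(w_i-1)\xi_i(z)=0. \tag{7}$$

**Theorem 4.** *Let Assumptions 1–3 hold. Let $r\to\infty$ be nonrandom with $29p\le r\le n$. There is a design depending only on the data and $z$, with at most $r$ positive weights in total, for which*
$$\tilde\theta-\hat\theta=O_p\Big(\frac1{r\sqrt{n_0}}+\frac\epsilon{\sqrt r}\Big).$$

One may always take $\zeta=G$, so the bound is never worse than $r^{-1/2}$. For the exponential and Weibull models, $z=(1,\log t)$ gives $\epsilon=0$. For the GLFP model, Appendix A.1 gives features with $\epsilon\le Ce^{-c\sqrt r}$.

### 4.3 Variance Estimation

The subsampling error is of smaller order than the error of the MLE, so the standard errors need no subsampling term.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Let $\tilde\theta$ come from Theorem 1, from Algorithm 1 with $k\to\infty$ and $k\le n$, or from Theorem 4 with $m\epsilon^2/r\to0$. Then $\tilde\theta-\hat\theta=o_p(n_0^{-1/2})$ and*
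$$\{-\ddot\ell^*(\tilde\theta)\}^{1/2}(\tilde\theta-\theta_0)\xrightarrow{d}N(0,\mathbf I_d).$$

## 5. Conclusion

A weighted subsample with $k$ censored units, chosen without a model, can reproduce the MLE to order $1/(k\sqrt r)$, and this order is optimal. Once the failures are calibrated, the censored units need only a vanishing share of the budget.

The ingredients have the following precedents. (i) Rule (1) is related to the redistribution algorithm of Efron (1967) and to survey calibration (Deville and Särndal, 1992). Oakes (1986) fitted parametric models with Kaplan–Meier weights, and Hjort (1992) studied likelihood equations with a time-varying weight. Here the weight $Y_w/Y$ comes from a subsample and need not be predictable. (ii) Exact balancing follows the cube method of Deville and Tillé (2004), which Choi and Kang (2023) applied to case-cohort studies. Lemma 3 below is a form of the sub-isotropic rounding of Bansal and Garg (2017) and Bansal (2019), and its proof is included for completeness. (iii) The rate $k^{-3/2}$ for stratified integration goes back to Haber (1966), and lower bounds by random signs to Bakhvalov (1959).

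The results have limits. We assume bounded follow-up, no covariates and a correctly specified model. The gain from calibration uses correct specification, whereas the score bound (14) for unit failure weights holds for every dataset. We obtain the exact order of $\tilde\theta-\hat\theta$ but not its limit law at that scale. Theorem 3 does not exclude faster rates for a known model or for smoother classes of hazards. Finite-sample performance remains to be studied numerically.

## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation in *J. Complexity* 31 (2015).

Bansal, N. (2019). On a generalization of iterated and randomized rounding. *Proc. STOC*. arXiv:1811.01597.

Bansal, N. and Garg, S. (2017). Algorithmic discrepancy beyond partial coloring. *Proc. STOC*.

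Choi, K. and Kang, S. (2023). Efficient case-cohort design using balanced sampling. arXiv:2311.05914.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* 87.

Deville, J.-C. and Tillé, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika* 91.

Efron, B. (1967). The two sample problem with censored data. *Proc. Fifth Berkeley Symposium* 4.

Haber, S. (1966). A modified Monte-Carlo quadrature. *Math. Comp.* 20.

Hjort, N. L. (1992). On inference in parametric survival data models. *Int. Statist. Rev.* 60.

Keret, N. and Gorfine, M. (2023). Analyzing big EHR data: optimal Cox regression subsampling procedure with rare events. *J. Amer. Statist. Assoc.* 118.

Oakes, D. (1986). An approximate likelihood procedure for censored data. *Biometrics* 42.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

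Ruan, Y., Li, Z., Li, Z., Lin, D. K. J., Hu, Q. and Yu, D. (2024). Novel subsampling strategies for heavily censored reliability data. arXiv:2410.22751.

Su, M. and Wang, R. (2024). Subsampled one-step estimation for fast statistical inference. arXiv:2407.13446.

Wang, D., Wang, H. and Hu, Q. (2026). Maximum-variance-reduction stratification for improved subsampling. arXiv:2601.18075.

Wang, H., Zhu, R. and Ma, P. (2018). Optimal subsampling for large sample logistic regression. *J. Amer. Statist. Assoc.* 113.

## Appendix

### A.1 Justification for the Assumptions

Since $\nu'(t)=1/\{t\log^2(e/t)\}$ is a density, Assumption 1 and the Cauchy–Schwarz inequality give $\Lambda:=\int h_0\le\int\bar h\le\sqrt{C_0}$.

**Assumption 1.** The Weibull model has $h=\lambda\beta t^{\beta-1}$, and the exponential model fixes $\beta=1$. In both, $\rho$ only rescales $\lambda$. The GLFP model with defective fraction $\rho\pi$, for fixed $\pi\in(0,1)$, has
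$$h=h_2+\frac{\pi f_1}{1-\rho\pi F_1},$$
where $h_2$ is a Weibull hazard and $F_1$ is a Weibull distribution function with density $f_1$.

Let the parameters range over a compact set of positive values, with all shapes at least $\beta_*>0$. For $j\le3$, the $j$th derivative of each summand is bounded by the summand times $C\log^j(e/t)$. So we may take $G=C\log^3(e/t)$ and $\bar h=Ct^{\beta_*-1}\log^3(e/t)$.

**Assumption 2.** The integrand of $\mathrm{KL}$ is nonnegative, and $y(t)\ge e^{-\Lambda}P(t_{1l}<t\le c_1)$. Suppose $h$ and the law of $(t_{il},c_i)$ are fixed. By compactness, Assumption 2 then follows for all $\rho$ from identifiability and nonsingular Fisher information at $\rho=1$. In model (6), $\mathrm{KL}(\theta)=(\theta-1-\log\theta)\int_Vy\ge(\theta-1)^2/(64e)$.

**Assumption 3.** Without truncation, take $\kappa=0$. In the simulation design of Ruan et al., some age $b$ is at least every entry age and less than every censoring age. For $t>b$, $P(t_{1l}\ge t)=0$. For $t\le b$, every earlier exit is a failure, so $P(t_1<t)\le e^\Lambda y(t)$.

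**Features for the GLFP model.** Put $u=\log t$. For small $\gamma>0$, both summands of $h$ are analytic on $\{\operatorname{Re}u\le\gamma,\ |\operatorname{Im}u|\le\gamma\}$ and have arguments in $[-\pi/4,\pi/4]$, uniformly in $\theta$ and $\rho$. Hence $|h|$ is at least a constant times the sum of their moduli. It follows that $\partial\log h$ is analytic there and bounded by $C(1+|u|)$.

Let $z$ span the functions that are polynomials in $u$ of degree less than $s$ on each interval $(-j,-j+1]$, $1\le j\le s$, and vanish elsewhere. Then $p=s^2$. By Bernstein's theorem on polynomial approximation of analytic functions, we may take $\zeta=Cse^{-cs}$ for $t>e^{-s}$ and $\zeta=C\log(e/t)$ otherwise. With $s=\lfloor\sqrt{r/29}\rfloor$ this gives $\epsilon\le Ce^{-c\sqrt r}$. So Corollary 1 applies once $r\ge C\log^2m$ with $C$ large enough.

### A.2 Proofs

#### A.2.1 Proof of Theorem 1

We need two lemmas. Put $R=\ell^*-\ell$ and $\mathcal I=\int gg^\top h_0y\,dt$. This matrix is bounded. It is the Hessian of $\mathrm{KL}$ at $\theta_0$, so $\mathcal I\succeq2c_0\mathbf I_d$.

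**Lemma 1.** *Under Assumptions 1 and 2, $n_0/m$ and $m/n_0$ are $O_p(1)$, and $(m\mathcal I)^{1/2}(\hat\theta-\theta_0)\xrightarrow{d}N(0,\mathbf I_d)$. If also $\sup_\Theta(\|\dot R\|+\|\ddot R\|)=o_p(m)$, then*
$$\|\tilde\theta-\hat\theta\|\le O_p(m^{-1})\|\dot R(\hat\theta)\|,\qquad-\ddot\ell^*(\tilde\theta)/m=\mathcal I+o_p(1),$$
*the inequality holding with probability tending to one.*

*Proof.* The count $n_0$ is binomial with mean $m\int yh_0\le m\sqrt{C_0}$. Hölder's inequality gives $2c_0\le\operatorname{tr}\mathcal I\le C_0^{2/3}(\int yh_0)^{1/3}$. This proves the first claim.

The derivatives of $l_i$ of orders one to three are bounded by $Z_i=\delta_iG(t_i)+\rho\int\bar h$, and $\mathbb EZ_i^j\le C\rho$ for $1\le j\le3$. For fixed $\theta$, the variable $m^{-1}\{\ell(\theta)-\ell(\theta_0)\}+\mathrm{KL}(\theta)$ has mean zero and variance $O(1/m)$. Its Lipschitz constant in $\theta$ is $O_p(1)$, so it tends to zero uniformly in probability. The hypothesis on $R$ gives the same for $\ell^*$. By Assumption 2, $\hat\theta$ is consistent, and so is $\tilde\theta$ under that hypothesis.

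The same moment bounds give $-\ddot\ell/m=\mathcal I+o_p(1)$ uniformly on shrinking neighborhoods of $\theta_0$, and likewise for $\ell^*$. The scores $\dot l_i(\theta_0)$ have mean zero and covariance $\rho\mathcal I$, with Lyapunov ratio $O(m^{-1/2})$. Taylor's formula now gives the limit law of $\hat\theta$. With probability tending to one, both estimators are interior, and
$$\dot R(\hat\theta)=\dot\ell^*(\hat\theta)-\dot\ell^*(\tilde\theta)=m\{\mathcal I+o_p(1)\}(\tilde\theta-\hat\theta).\qquad\square$$

Use the filtration that reveals all pairs $(t_{il},c_i)$ at age zero and the failures as they occur. Then $dM=dN-\rho Yh_0\,dt$ defines a martingale with predictable variation $\rho Yh_0\,dt$ (Andersen et al., 1993, Chapter II). Put
$$\Phi(t)=\int_0^tgY^{-1}dM,\qquad\Delta_i=\Phi(t_i)-\Phi(t_{il}),\qquad d\mu=G\,d\hat H+\rho\bar h\,dt .$$
For stopping times $T'\le T$, the martingale isometry gives
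$$\mathbb E\|\Phi(T)-\Phi(T')\|^2=\rho\,\mathbb E\int_{T'}^T\|g\|^2h_0Y^{-1}dt. \tag{8}$$
Entry ages, exit ages and their order statistics are stopping times, and $\sum_i1_{I_i}=Y$. So, for either pairing in Remark 2,
$$\mathbb E\sum_i\|\Delta_i\|^2\le C\rho,\qquad\mathbb E\hat H(1)\le\mathbb E\mu((0,1])\le C\rho. \tag{9}$$

For arbitrary weights, let $D=Y_w-Y$ and let $R_1(\theta)$ be the right side of (2). Since $D=0$ where $Y=0$, we have $\dot R_1(\theta_0)=\int D\,d\Phi=\sum_i(w_i-1)\Delta_i$. Assumption 1 and Lemma 1 give
$$\max_{j=1,2}\sup_\Theta\|\partial^jR_1\|\le\int|D|\,d\mu,\qquad\dot R_1(\hat\theta)=\sum_i(w_i-1)\Delta_i+O_p(m^{-1/2})\int|D|\,d\mu. \tag{10}$$

The next lemma removes the failure weights from these bounds. Let $D_1=\sum_{\delta_i=0}(w_i-1)1_{I_i}$ and
$$T_1=\Big\|\sum_{\delta_i=0}(w_i-1)\Delta_i\Big\|,\qquad T_2=\Big(\int D_1^2Y^{-2}dN\Big)^{1/2},\qquad T_3=\int|D_1|\,d\mu .$$

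**Lemma 2.** *If the failure weights are calibrated and $T_3=o_p(m)$, then the hypothesis on $R$ in Lemma 1 holds and*
$$m\|\tilde\theta-\hat\theta\|=O_p(T_1+T_2+m^{-1/2}T_3).$$

*Proof.* Let $v$ be the vector of $w_i-1$ over the failures. For failures $i,j$ define
$$P_{ij}=\frac{1\{j\ne i,\ t_i\in I_j\}}{Y(t_i)-1},\qquad\eta_i=\frac{D_1(t_i)}{Y(t_i)-1},$$
both being zero if $Y(t_i)=1$. Rule (1) says that $v=\eta+Pv$.

The row sums of $P$ are at most one, and $P_{ij}\le2Y(t_i)^{-1}1\{t_i<t_j\}$. Hence a column sum of $P^s$ is at most the sum of $\prod_i\{2/Y(t_i)\}$ over all sets of $s$ failures. This is at most $\Gamma^s/s!$, where $\Gamma=2\hat H(1)=O_p(1)$. Therefore $\|P^s\|_2^2\le\|P^s\|_1\|P^s\|_\infty\le\Gamma^s/s!$.

The Cauchy–Schwarz inequality gives $\sum_{s\ge0}(\Gamma^s/s!)^{1/2}\le\sqrt2e^\Gamma$. Also $\|\eta\|_1\le2T_3$ and $\|\eta\|_2\le2T_2$. From $v=\sum_{s\ge0}P^s\eta$ we obtain
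$$\|v\|_1\le2e^\Gamma T_3,\qquad\|v\|_2\le2\sqrt2e^\Gamma T_2 .$$
Since $|D|\le|D_1|+\|v\|_1$, (9) gives $\int|D|\,d\mu=O_p(T_3)$. It also gives
$$\Big\|\sum_{\delta_i=1}v_i\Delta_i\Big\|\le\|v\|_2\Big(\sum_i\|\Delta_i\|^2\Big)^{1/2}=O_p(T_2).$$
By (2), $R=R_1$. The result follows from (10) and Lemma 1. $\square$

*Proof of Theorem 1.* Condition (3) gives $\mathbb E^*D_1(t)^2\le\tau_nnY(t)/k$. Hence
$$\mathbb E^*T_1^2\le\frac{\tau_nn}k\sum_i\|\Delta_i\|^2,\qquad\mathbb E^*T_2^2\le\frac{\tau_nn}k\hat H(1),\qquad\mathbb E^*T_3\le n\sqrt{\frac{\tau_n}k}\,\mu((0,1]).$$
By (9), $T_1+T_2=O_p(\sqrt{m/k})$ and $T_3=O_p(m/\sqrt k)$. Lemma 2 completes the proof. $\square$

#### A.2.2 Proof of Proposition 1

**Lemma 3.** *Given caps $\bar w_i\ge1$ and $q\ge1$ linear functionals, there is a random vector $w\in\prod_i[0,\bar w_i]$ with the following properties. Its mean is $\mathbf 1$, the functionals vanish on $w-\mathbf 1$, fewer than $2q$ coordinates satisfy $0<w_i<\bar w_i$, and $\operatorname{Cov}(w)\preceq2\operatorname{diag}(\bar w_i-1)$.*

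*Proof.* Start at $w=\mathbf 1$. Let $F$ be the set of coordinates strictly between their bounds, and suppose $|F|\ge2q$. The vectors supported on $F$ that are annihilated by the functionals form a space $\mathcal W$ of dimension at least $|F|/2$.

We claim that some $U\succeq0$ of trace one, with range in $\mathcal W$, satisfies $U\preceq2\operatorname{diag}U$. Apply the minimax theorem to $\operatorname{tr}\{X(2\operatorname{diag}U-U)\}$, where $X\succeq0$ is indexed by $F$ and has trace one. It suffices to find, for each $X$, a unit vector $u\in\mathcal W$ with $u^\top(X-2\operatorname{diag}X)u\le0$.

Delete the zero rows and columns of $X$ and rescale it to unit diagonal. The result has trace at most $|F|$, so fewer than $|F|/2$ of its eigenvalues exceed 2. Thus $X-2\operatorname{diag}X$ has fewer than $|F|/2$ positive eigenvalues and cannot be positive definite on $\mathcal W$. The claim follows.

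Write $U=\sum_su_su_s^\top$ with nonzero $u_s\in\mathcal W$. Let $\alpha_s^\pm>0$ be the largest steps from $w$ along $\pm u_s$ that stay in the box. Choose $s$ with probability proportional to $1/(\alpha_s^+\alpha_s^-)$. Then move by $\alpha_s^+u_s$ or $-\alpha_s^-u_s$, with the probabilities that make the mean zero. The covariance of this step is a multiple of $U$, and at least one coordinate leaves $F$.

Repeat until $|F|<2q$. The steps are martingale differences, so their covariances add and $\operatorname{Cov}(w)\preceq2\operatorname{diag}\operatorname{Cov}(w)$. Finally, $\mathbb Ew_i^2\le\bar w_i\mathbb Ew_i=\bar w_i$. $\square$

*Proof of Proposition 1.* Apply Lemma 3 to the censored units, with the at most $8K$ constraints (4). This gives (5), and fewer than $16K$ weights lie strictly between their bounds. A unit with $w_i=\bar w_i$ carries the entire weight $|J|$ of its entry stratum or of its exit stratum. By (4), there are at most $8K$ such units. $\square$

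#### A.2.3 Proof of Theorem 2

For a scalar or vector sequence $\phi$ indexed by rank, define
$$Q(\phi)=\sum_{\text{strata }J}|J|\min_x\sum_{u\in J}\|\phi_u-x\|^2,\qquad Q_0(\phi)=\sum_{\text{blocks }J}|J|\sum_{u\in J}\|\phi_u-\phi_{u_J}\|^2,$$
where $u_J$ is the rank in $J$ nearest to $(n+1)/2$. The strata refine the blocks, so $Q\le Q_0$. By (4), subtracting a constant on each stratum does not change the sum below. Hence (5) gives
$$\mathbb E^*\Big\|\sum_i(w_i-1)(\phi_{b_i}-\psi_{a_i})\Big\|^2\le4Q(\phi)+4Q(\psi). \tag{11}$$

**Lemma 4.** *Rank-balanced weights satisfy $\mathbb E\int|D|\,d\mu\le Cm/K$. Under Assumption 3, they also satisfy*
$$\mathbb E\Big\|\sum_i(w_i-1)\Delta_i\Big\|^2+\mathbb E\int D^2Y^{-2}dN\le Cm/K^2 .$$

*Proof.* Let $\chi^x$ be the sequence $1\{u\le x\}$. We first show that, for integers $0\le x\le n$,
$$Q_0(\chi^x)\le36nK^{-2}\min(x,n-x). \tag{12}$$
Only a block containing both $x$ and $x+1$ contributes. Suppose it is the $j$th block $J$ of the lower half, so that $x\le n-x$. As $|J|\ge2$, the interval $\mathcal J_j$ has length greater than one, and $|J|\le2n(2j-1)/K^2$.

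For $j=1$, the contribution is at most $|J|x\le2nx/K^2$. For $j\ge2$, it is at most $|J|^2\le36n^2(j-1)^2/K^4\le36nx/K^2$. The upper half is treated in the same way, with $n-x$ in place of $x$. This proves (12).

Put $S=\min(A,n-A)+\min(B,n-B)\le n$. Since $1\{t\in I_i\}=\chi^{A(t)}_{a_i}-\chi^{B(t)}_{b_i}$, (11) and (12) give
$$\mathbb E^*D(t)^2\le144nK^{-2}S(t). \tag{13}$$
So $\mathbb E^*|D(t)|\le12n/K$, and the first claim follows from (9).

Next we bound $\mathbb E(SY^{-1})$ at a fixed age $t$. If $y(t)=0$, it is zero. Otherwise, use $S\le2Y+2\min(B,n-A)$ and $Y^{-1}\le2/(Y+1)$. For $Y'\sim\mathrm{Bin}(n-1,y(t))$,
$$\mathbb E\frac B{Y+1}=nP(t_1<t)\,\mathbb E\frac1{Y'+1}\le\frac{P(t_1<t)}{y(t)}.$$
Likewise $\mathbb E\{(n-A)/(Y+1)\}\le P(t_{1l}\ge t)/y(t)$. Assumption 3 therefore gives $\mathbb E(SY^{-1})\le2+4\kappa$.

Since $S$ and $Y$ are predictable, (13) yields
$$\mathbb E\int D^2Y^{-2}dN\le144nK^{-2}\rho\int h_0\,\mathbb E(SY^{-1})\,dt\le Cm/K^2 .$$

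Finally, let $\phi_u$ and $\psi_u$ be the values of $\Phi$ at the $u$th smallest exit and entry ages. An age $t$ lies in the half-open interval between the exits of ranks $u$ and $u_J$ exactly when $\chi^{B(t)}_u\ne\chi^{B(t)}_{u_J}$. The blocks are nonrandom, so (8) gives
$$\mathbb EQ_0(\phi)=\rho\int\|g\|^2h_0\,\mathbb E\{Y^{-1}Q_0(\chi^{B(t)})\}\,dt .$$
The same identity holds for $\psi$ with $A$ in place of $B$. By (11) and (12),
$$\mathbb E\Big\|\sum_i(w_i-1)\Delta_i\Big\|^2\le144mK^{-2}\int\|g\|^2h_0\,\mathbb E(SY^{-1})\,dt\le Cm/K^2.\qquad\square$$

*Proof of Theorem 2.* We bound the calibrated and uncalibrated estimators separately, each on the whole sample space.

Before calibration the failures have weight one, so Lemma 4 applies with $D=D_1$. It gives $T_1+T_2=O_p(\sqrt m/k)$ and $T_3=O_p(m/k)$. By Lemma 2, the calibrated estimator has error $O_p\{1/(k\sqrt m)\}$.

Without calibration, $R(\theta)=-\rho\int D_1h(t;\theta)\,dt$. Its first two derivatives are bounded by $T_3=o_p(m)$, and this bound does not use Assumption 3. For a given $\theta$, let $\phi_u$ and $\psi_u$ be the values of $\int_0^t\dot h(s;\theta)\,ds$ at the ordered exit and entry ages.

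The exit ages of a stratum $J$ span an interval $E_J$ contained in some $[s_{j-1},s_j]$. By the Cauchy–Schwarz inequality, for $u,u'\in J$,
$$\|\phi_u-\phi_{u'}\|^2\le K^{-1}\int_{E_J}\bar h^2/\nu' .$$
The intervals $E_J$ have disjoint interiors and $|J|\le3n/K$, so $Q(\phi)\le9C_0n^2/K^3$. The same holds for $\psi$. By (11), for every dataset and every $\theta$,
$$\mathbb E^*\|\dot R(\theta)\|^2\le72C_0m^2/K^3. \tag{14}$$
Taking $\theta=\hat\theta$ and applying Lemma 1 gives the error $O_p(k^{-3/2})$.

On $\{k\le n_0\}$ we have $k\sqrt r\le k\sqrt{2n_0}=O_p(k\sqrt m)$. On $\{k>n_0\}$ we have $k\sqrt r\le\sqrt2k^{3/2}$. Together these prove the bound for Algorithm 1. $\square$

#### A.2.4 Proof of Theorem 3

The law of the data and the weights does not depend on $V$. Let $N(V)$ and $N_w(V)$ be the number and the total weight of the failures in $V$. Put $X(V)=\rho\int_VY$ and $X_w(V)=\rho\int_VY_w$. Then $\hat\theta_V$ and $\tilde\theta_V$ are the projections onto $[1/2,2]$ of $N(V)/X(V)$ and $N_w(V)/X_w(V)$, whenever these ratios are defined. By Lemma 1, $\hat\theta_V\to1$ in probability, uniformly over $\mathcal V$.

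*Step 1: normalization.* Rescaling all weights does not change $\tilde\theta_V$. So we may assume $X_w((0,1])=X((0,1])=:X_0\le m$. Let $\alpha$ and $\alpha_w$ be the two ratios for $V=(0,1]$.

If $P(\alpha_w\notin[1/2,2])\ge1/2$, this $V$ already gives an error of at least $1/4$ with probability at least $1/2-o(1)$. We may therefore assume that $\alpha$ and $\alpha_w$ both lie in $[1/2,2]$ with probability at least $1/2-o(1)$.

*Step 2: windows in which $Y_w$ cannot follow $Y$.* Divide $(0,1]$ into $W=8k$ equal windows and each window into thirds. Divide each third into $L=\lceil100m/k\rceil$ equal cells. All these intervals are open on the left and closed on the right. The number of cells is $M_0=3WL\le24(k+100m)$.

Call a window *regular* if it has at most $L/2$ failures and its middle third has at least $n/(8W)$ exits. By Markov's inequality, the first condition fails with probability at most $2m/(WL)\le1/400$. The exit density is at least $e^{-\rho}\ge3/4$, and $n/W\to\infty$. So the second condition fails with probability $o(1)$, uniformly over windows. For large $n$, at least $3W/4$ windows are therefore regular with probability at least $49/50$.

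Work on the intersection of this event with the event in Step 1. It has probability at least $0.48-o(1)$. At most $W/8$ windows contain the exit of a positively weighted censored unit. The total failure weight is $\alpha_wX_0\le\alpha_w\rho n$, so at most $W/8$ windows carry failure weight above $8\alpha_w\rho n/W$. At least $W/2$ regular windows are of neither kind.

Put $Z=\alpha_wY-\alpha Y_w$. In each of these windows, for $s$ in the first third and $t$ in the last,
$$Z(s)-Z(t)\ge\frac{\alpha_wn}W\Big(\frac18-16\rho\Big)\ge\frac n{32W}.$$
Hence $|Z|\ge n/(64W)$ throughout at least one of these two thirds.

For a cell $J$, define
$$\lambda_J=N_w(J)-N(J)+\alpha_wX(J)-\alpha X_w(J).$$
If $J$ has no failure, then $\lambda_J=\rho\int_JZ$. Each third of a regular window has at least $L/2$ such cells. Therefore
$$\|\lambda\|^2\ge\frac W2\cdot\frac L2\Big(\frac m{64WM_0}\Big)^2\ge\frac{c\,m^2}{k^2M_0}. \tag{15}$$

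*Step 3: a random model.* Attach independent fair signs $\sigma_J$ to the cells, and let $V$ be the union of the cells with sign $+1$. Then
$$\Pi=N_w(V)X(V)-N(V)X_w(V)$$
is a polynomial of degree at most two in the signs. The coefficient of $\sigma_J$ is $X_0\lambda_J/4$, so $\mathbb E_\sigma\Pi^2\ge X_0^2\|\lambda\|^2/16$.

Bonami's lemma states that $\mathbb E_\sigma\Pi^4\le81(\mathbb E_\sigma\Pi^2)^2$ for every such polynomial (O'Donnell, 2014, Chapter 9). By the Paley–Zygmund inequality, $|\Pi|\ge X_0\|\lambda\|/8$ with conditional probability at least $1/144$.

On this event $X(V)$ and $X_w(V)$ are positive, because a failure in $V$ has positive exposure in $V$. Thus
$$\Big|\frac{N_w(V)}{X_w(V)}-\frac{N(V)}{X(V)}\Big|\ge\frac{|\Pi|}{X_0^2}\ge\frac{\|\lambda\|}{8m}\ge\frac c{k\sqrt{m+k}}$$
with overall probability at least $1/300-o(1)$.

The integral $\int_V(1-t)\,dt$ has mean $1/4$ and variance at most $1/(4M_0)\to0$. So $V\in\mathcal V$ and $|\hat\theta_V-1|\le1/4$ with probability tending to one. In that case, projection onto $[1/2,2]$ leaves a difference of at least the smaller of $1/4$ and the displayed bound. Averaging over the signs yields a nonrandom $V\in\mathcal V$ with the asserted property.

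*Step 4: unit failure weights.* Here we do not rescale. Take $L=1$, drop the bound on failures from the definition of a regular window, and put $Z=Y-Y_w$. The total failure weight is $n_0\le2\rho n$ with probability tending to one. So at most $W/8$ windows carry failure weight above $16\rho n/W$.

As in Step 2, with probability tending to one, $|Z|\ge n/(64W)$ throughout at least $W/2$ cells. Hence (15) holds for $\lambda_J=X(J)-X_w(J)$ and $M_0=24k$.

Apply the inequalities of Step 3 to the degree-one polynomial $X(V)-X_w(V)$. With probability bounded below, $|X_w(V)/X(V)-1|\ge ck^{-3/2}$. Now $N_w(V)=N(V)$. So, on $\{|\hat\theta_V-1|\le1/4\}$, either $\tilde\theta_V$ is an endpoint of $\Theta$, or
$$|\tilde\theta_V-\hat\theta_V|=\tilde\theta_V\,|X_w(V)/X(V)-1|\ge ck^{-3/2}/2 .$$
Averaging over the signs as before completes the proof. $\square$

#### A.2.5 Proof of Theorem 4

Take $K=\lfloor r/29\rfloor\ge p$. Lower the cap of each failure to $\min\{\bar w_i,\max(1,n_0/K)\}$. Apply Lemma 3 to all units, with the at most $10K$ constraints (4) and (7).

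Fewer than $20K$ weights lie strictly between their bounds. At most $8K$ weights equal their original cap, as in Proposition 1. By (7), at most $K$ failures have weight $\max(1,n_0/K)$. So at most $r$ weights are positive, and the weights are rank-balanced.

Write $R=R_1+R_2$, where $R_2(\theta)=\sum_i(w_i-1)\xi_i\{\log h(\cdot;\theta)\}$. By (10) and Lemma 4, the first two derivatives of $R_1$ are uniformly $o_p(m)$, and $\dot R_1(\hat\theta)=O_p(\sqrt m/K)$.

Let $f$ be any function, possibly depending on the data, with $\|f\|\le\zeta$. Lemma 3 gives
$$\mathbb E^*\Big\|\sum_i(w_i-1)\xi_i(f)\Big\|^2\le\frac{4n_0}K\int\zeta^2dN+\frac{12n}K\sum_i\Big(\int_{I_i}\zeta\,d\hat H\Big)^2. \tag{16}$$
We have $\mathbb E\int\zeta^2dN\le m\epsilon^2$. On $I_i$ we have $d\hat H=Y^{-1}dM+\rho h_0\,dt$. The isometry and the Cauchy–Schwarz inequality therefore bound the mean of the last sum by $2\rho\epsilon^2+2\Lambda n\rho^2\epsilon^2$. So the right side of (16) is $O_p(m^2\epsilon^2/K)$.

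By (7), $\dot R_2(\hat\theta)=\sum_i(w_i-1)\xi_i(f)$ with $f=\partial\log h(\cdot;\hat\theta)-L_{\hat\theta}z$. Hence $\dot R_2(\hat\theta)=O_p(m\epsilon/\sqrt K)$.

Using $G$ in place of $\zeta$ in (16) shows that $\dot R_2$ and $\ddot R_2$ are $o_p(m)$ at each fixed $\theta$. Their Lipschitz constants are at most
$$\sum_i(w_i+1)\Big\{\delta_iG(t_i)+\int_{I_i}G\,d\hat H\Big\},$$
whose conditional mean is $4\int G\,dN=O_p(m)$. So both are $o_p(m)$ uniformly on $\Theta$. Lemma 1 completes the proof. $\square$

#### A.2.6 Proof of Corollary 1

For Theorems 1 and 4, the stated rates are $o_p(m^{-1/2})$. For Algorithm 1, (5) and $\bar w_i\le3n/K$ imply (3). So the proof of Theorem 1 covers its calibrated estimator, and the last part of Theorem 2 covers its uncalibrated estimator. Neither uses Assumption 3.

In every case the hypothesis on $R$ in Lemma 1 has been verified. That lemma and Slutsky's theorem give the normal limit. $\square$
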